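# Size Lower Bounds for Decision Trees over Regular Patterns with Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper proves lower bounds for decision trees over regular patterns on strings of bounded length, with no restriction on the depth of the tree or on the number of variables in a pattern. After hydropathy indexing, a single pattern tests whether a sequence has ℓ disjoint hydrophobic stretches of length ℓ. We construct a distribution on raw sequences of length at most $\ell^{12}$ under which a tree needs $2^{\Omega(\ell/\log^2\ell)}$ leaves to perform this test with 51% accuracy. We also classify the languages accepted by permutation automata. On strings of length at most $n$, the commutative ones have trees of depth $O(\log n)$, while each of the others needs $2^{\Omega(n^{1/13})}$ leaves for 51% accuracy under some distribution. The same lower bound holds for one explicit perceptron over three symbols.

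## 1 Introduction

A classification that takes one test after hydropathy indexing can take exponentially many tests before it. This remains true when the tree on raw sequences may use patterns of any length with any number of variables, sees only sequences of polynomial length, and has to be right just 51% of the time under a suitable distribution.

Decision trees over regular patterns were introduced in [Arikawa *et al.* 1992]. That paper proves them polynomial-time learnable when the depth and the number of variables are fixed, and gives two heuristics, DT1 and DT2, which accept an arbitrary family of patterns. Its experiments improve when the twenty amino acids are first mapped to three symbols by the index of [Kyte and Doolittle 1982]. It also notes that some regular languages, such as $\{a^{2n}\mid n\ge1\}$, are defined by no tree. We ask how much of this could be overcome by removing all restrictions on the patterns.

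Some of it can. The pattern $x_0ax_1\cdots ax_t$, which is of the kind that gave the best accuracy in those experiments, tests whether $a$ occurs at least $t$ times. By binary search, a tree of depth $O(\log n)$ counts every symbol of a string of length at most $n$. Thus the language above is easy once the length is bounded, as it is in PAC learning.

For this reason the known limitations do not answer our question. On all of $\Sigma^*$ the trees define the languages of dot-depth one, characterized in [Knast 1983], but that characterization excludes easy languages like the one above. The classifications in [Aaronson *et al.* 2019, Moshkov 2022] concern queries that read one symbol. The bounds in [Golovnev *et al.* 2019, DiCicco and Reichman 2022] concern the cost of evaluating or learning substring and subsequence tests. Shimozono and Miyano [1995] study the cost of finding an indexing, rather than the cost of doing without one. We know of no earlier superpolynomial lower bound, in terms of the string length, for a fixed regular language against unrestricted trees.

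We prove such a bound for every noncommutative language accepted by a permutation automaton. Among these languages, therefore, trees of polynomial size can do nothing beyond counting symbols. We prove the same bound for a perceptron which decides whether a given symbol lies, on average, in the left half of the string.

All the bounds come from one construction. We take a random string with many long runs of a symbol $a$, and move one $a$ to a distant place with the same surrounding run lengths. If a pattern is locally periodic, the two changes cancel. If it is not, the difference between the two matching processes fluctuates until it vanishes. Several ingredients have precedents. Our potential function is a run-length form of the martingale of [Li 1980]. The meeting of two randomly advancing pointers is used in [Chakraborty *et al.* 2016]. Exchanging factors between equal contexts is familiar from [Thérien and Weiss 1985].

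Our results are asymptotic, and the distributions are constructed for the proofs. They make no claim about natural protein data.

## 2 Decision Trees over Regular Patterns

Let $\Sigma$ be a finite alphabet. Logarithms are to base 2. A *regular pattern* is an expression $\pi=w_0x_1w_1\cdots x_kw_k$ with $w_i\in\Sigma^*$ and distinct variables $x_i$. A string *matches* $\pi$ if it results from replacing the variables by possibly empty strings. A *decision tree over regular patterns*, or simply a *tree*, branches at each internal node on whether the input matches a pattern, and outputs 0 or 1 at each leaf.

A language $L$ is *$\varepsilon$-hard at length $n$* if there is a distribution on $\Sigma^{\le n}$ under which every tree with $s$ leaves agrees with $L$ with probability at most $1/2+\varepsilon\log s$. Accuracy 51% then requires $s\ge2^{1/(100\varepsilon)}$.

We describe matching by an automaton $M_\pi$. Let $\vdash$ and $\dashv$ be new symbols. The *pieces* of $\pi$ are the nonempty strings among ${\vdash}w_0,w_1,\ldots,w_{k-1},w_k{\dashv}$. If $k=0$, the only piece is ${\vdash}w_0{\dashv}$. A string $w$ matches $\pi$ exactly when the pieces occur in ${\vdash}w{\dashv}$ disjointly and in order, and we may always take the earliest occurrence of the next piece.

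A state of $M_\pi$ is a pair $(\alpha,v)$, where $\alpha$ is the piece being sought, distinguished by its place in $\pi$, and $v$ is a proper prefix of $\alpha$. On a symbol $c$, the automaton replaces $v$ by the longest prefix of $\alpha$ that is a suffix of $vc$, as in [Knuth *et al.* 1977]. If this prefix is all of $\alpha$, it passes to the next piece with $v$ empty. The state after ${\vdash}w$ determines whether $w$ matches $\pi$.

We identify $(\alpha,v)$ with the integer obtained by adding $|v|$ to the total length of the earlier pieces. A pattern with $n$ constant symbols has $n+2$ states. We write $q\cdot u$ for the state reached from $q$ on $u\in\Sigma^*$.

A random pair of strings $(u_0,u_1)$ is *$(n,\delta)$-merging* if
$$\Pr[q\cdot u_0\ne q\cdot u_1]\le\delta$$
for every pattern $\pi$ with at most $n$ constant symbols and every state $q$ of $M_\pi$. Appending a common suffix, which may depend on the pair, preserves this property. Conditioning on an event of probability $\gamma$ replaces $\delta$ by $\delta/\gamma$.

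We use twice the following consequence of Jensen's inequality:
$$\text{if } \mathbb E\,2^{W_k}\le2^t \text{ for } k=1,\ldots,s,\text{ then } \mathbb E\max_kW_k\le t+\log s. \tag{1}$$

**Lemma 1** Let $h\ge1$ and $m=2h-1$, and let $(u_{k,0},u_{k,1})$, $1\le k\le m$, be independent copies of an $(n,\delta)$-merging pair. Let $v$ be a fixed string, and let $v'$ be a string depending only on the copies. For $z\in\{0,1\}^m$ put
$$w(z)=v\,u_{1,z_1}\cdots u_{m,z_m}\,v',$$
and let $|z|$ be the number of ones in $z$. Suppose that always $|w(z)|\le n$, and that $L$ contains exactly one of $w(z),w(z')$ whenever $|z|=h-1$ and $|z'|=h$. Then $L$ is $(1/h+4\delta)$-hard at length $n$.

*Proof.* Choose $(z,z')$ uniformly among the pairs with $|z|=h-1$ and $|z'|=h$ that differ in one coordinate $e$. The hard distribution outputs $w(z)$ or $w(z')$ with equal probability.

Consider a tree with $s$ leaves. Patterns with more than $n$ constants are never matched, so we remove their tests. At each internal node, call the edge to the subtree with fewer leaves *light*, breaking ties arbitrarily. For a leaf $\lambda$, let $Q_\lambda$ be the set of patterns at which the path to $\lambda$ takes the light edge. Then $|Q_\lambda|\le\log s$.

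Fix $z$. Let $Y_\lambda$ count the indices $k$ for which some $\pi\in Q_\lambda$ has $q\cdot u_{k,0}\ne q\cdot u_{k,1}$, where $q$ is the state of $M_\pi$ after ${\vdash}v\,u_{1,z_1}\cdots u_{k-1,z_{k-1}}$. Given the earlier copies, $k$ is counted with probability at most $\delta\log s$. Hence $\mathbb E\,2^{Y_\lambda}\le(1+\delta\log s)^m\le2^{2m\delta\log s}$, and (1) gives
$$\mathbb E\max_\lambda Y_\lambda\le(1+2m\delta)\log s .$$

Suppose that the paths of $w(z)$ and $w(z')$ part, with $w(z)$ taking the light edge. Then $e$ is counted by $Y_\lambda$ for the leaf $\lambda$ of $w(z)$. Given $z$ and the copies, $e$ is uniform among $h$ indices. So this event has probability at most $(1/h+4\delta)\log s$. The same holds with $z$ and $z'$ exchanged. When the paths do not part, the tree errs on exactly one of the two strings. The lemma follows. □

Counting light edges is the usual argument for the rank of a tree [Ehrenfeucht and Haussler 1989, Blum 1992]. Kane [2014] uses a similar tail estimate to bound the sensitivity of an intersection of halfspaces.

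## 3 Constructing Merging Pairs

This section constructs the pairs required by Lemma 1.

Fix $a\in\Sigma$ and an integer $J\ge2$, and put
$$\theta=1/J,\quad \beta=1/(1+\theta),\quad R=480J^3\lceil4\log J\rceil,\quad K=J^3,\quad N=J^4 .$$
Let $I$ be the random integer with $\Pr[I\ge i]=\beta^i$ for $i\ge0$. Then $\Pr[I=i]=\theta\beta^{i+1}$, the mean is $J$, and the variance is $J(J+1)$. Note that $1/e\le\beta^J\le1/2$.

A *separator* is a nonempty string in which $a$ does not occur. A *token* is a string $a^iy$ with $y$ a separator, and $i$ is its *run length*. A *segment* consists of $2R+1$ tokens, and a *window* consists of $2K$ segments. A *separator rule* is any function that determines the separator of a token from its run length and its position within its window. A token is *fresh* if its run length is distributed as $I$, independently of everything before it.

```
function PAIR(J: int, rule: separator rule): pair of strings;
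 begin
   draw the run lengths of N windows as independent copies of I;
   draw j from {1,...,N} and D, D' from {1,...,K},
       uniformly and independently;
   mark segments D and K+D' of window j;
   overwrite the run lengths of the second marked segment
       by those of the first;
   u  ← the concatenation of all tokens, formed by the rule;
   u0 ← u with one a inserted at the start of the middle token
        of the first marked segment;
   u1 ← u with one a inserted at the start of the middle token
        of the second marked segment;
   return (u0, u1)
 end
```
Algorithm 1

The insertions do not change any separator. There are $O(J^{10}\log J)$ tokens. Call the outcome *short* if all run lengths in $u$ are below $20J\log J$. Each run violates this with probability at most $J^{-20}$, so the outcome is short with probability $1-o(1)$.

**Theorem 1** There is an absolute constant $C$ such that, for every $J\ge2$ and every separator rule, Algorithm 1 returns a $(J^{13},\,C(\log J)/J)$-merging pair.

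The proof uses a description of $M_\pi$ on runs of $a$. From now on, $\pi$ has at most $J^{13}$ constant symbols.

A *ladder* is a finite or infinite set of integers $S=\{s_0<s_1<\cdots\}$. Its elements are *rungs*, and its maximum, if there is one, is its *top*. For a rung $p$ let
$$\varphi_i(p)=\max\{t\in S\mid t\le p+i\}.$$

Call a piece *pure* if it is a power of $a$. The first and last pieces are impure. Each impure piece $\alpha$ has a ladder, defined as follows. Let $a^{r_1},\ldots,a^{r_h}$, $h\ge0$, be the maximal sequence of pure pieces just before $\alpha$, and let $\alpha$ begin with exactly $r\ge0$ symbols $a$. The rungs are the initial states of these $h+1$ pieces, together with the top $B=(\alpha,a^r)$. Different ladders are disjoint. For a rung $p$ and a separator $y$, the definition of $M_\pi$ gives
$$p\cdot a^i=\min(p+i,B),\qquad p\cdot a^iy=\varphi_i(p)\ \text{ if }p+i<B. \tag{2}$$

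Define a potential $H$ on any ladder by $H(s_0)=0$ and
$$H(s_k)-H(s_{k-1})=\begin{cases}\beta^{-(s_k-s_{k-1})}&\text{if $s_k$ is the top,}\\ \beta^{-(s_k-s_{k-1})}-1&\text{otherwise.}\end{cases}$$
Each increment is at least $\theta(s_k-s_{k-1})$. If $p$ is not the top, the sum $\sum_{s_k>p}(H(s_k)-H(s_{k-1}))\beta^{s_k-p}$ telescopes to 1. Since $\Pr[I\ge t]=\beta^t$ and $\Pr[I=t-1]=\theta\beta^t$ for $t\ge1$, we obtain
$$\mathbb E\,H(\varphi_I(p))=H(p)+1,\qquad \mathbb E\,[H(\varphi_{I+1}(p))-H(\varphi_I(p))]=\theta. \tag{3}$$

A pair $(p,p+g)$ with $g>0$ is *close* if both members are rungs of one ladder, neither is the top, and $H(p+g)-H(p)<1$. This implies $g<J$. For states $p,p'$ define
$$d(p,p')=\begin{cases}0&\text{if }p=p',\\ H(p')-H(p)&\text{if $(p,p')$ is close,}\\ 1&\text{otherwise.}\end{cases}$$
For rungs $p\le p'$ of one ladder, $i\le i'$, and a separator $y$, we have
$$d(p\cdot a^iy,\ p'\cdot a^{i'}y)\le H(\varphi_{i'}(p'))-H(\varphi_i(p)). \tag{4}$$
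Indeed, if both runs reach the top, the states are equal by (2). If only the second does, the right side is at least 1. If neither does, the states are $\varphi_i(p)$ and $\varphi_{i'}(p')$.

An integer $t$ is a *$g$-defect* of $S$ if exactly one of $t,t+g$ lies in $S$. A *step* feeds the same token to both members of a pair. A step with run length $i$ from a close pair $(p,p+g)$ is *noisy* if $[p,p+i+J]$ contains a $g$-defect, and *quiet* otherwise.

The top is a $g$-defect, so neither member reaches it in a quiet step. The rungs passed by the two members are then translates of each other. Hence a quiet step leads to a close pair with the same $g$ and the same $d$.

**Lemma 2** Let $(p,p+g)$ be close in a ladder. Put $\xi=H(p+g)-H(p)$, $X_i=H(\varphi_i(p+g))-H(\varphi_i(p))$, and $f(x)=x/(1+x)$. Then
$$\mathbb E\,X_I=\xi,\qquad \mathbb E\,f(X_I)\le f(\xi)-\frac{\Pr[\text{the step is noisy}]}{240J^3}.$$

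*Proof.* The equality follows from (3). For $X\ge0$ we have
$$f(X)=f(\xi)+f'(\xi)(X-\xi)-\frac{(X-\xi)^2}{(1+\xi)^2(1+X)}.$$
As $\xi<1$, the last fraction is at least $\theta^2/40$ whenever $|X-\xi|\ge\theta/2$.

If there is no $g$-defect at or above $p$, we are done. Otherwise let $p+t$ be the least one, so that $t\ge1$. The values $X_{t-1}$ and $X_t$ differ by one increment of $H$, hence by at least $\theta$. One of them differs from $\xi$ by at least $\theta/2$, and the corresponding value of $I$ has probability at least $\theta\beta^{t+1}\ge\theta\beta^t/2$. Thus $\mathbb E f(X_I)\le f(\xi)-\theta^3\beta^t/80$. The step is noisy only if $I\ge t-J$, which has probability at most $\beta^{t-J}\le3\beta^t$. □

We say that a pair of states *escapes* on a sequence of tokens if $d=1$ at some token boundary, or if at least $J^3$ steps are noisy.

**Lemma 3** Feed fresh tokens to a pair of states with $d=d_0$. Then $d$ is a supermartingale, the expected number of noisy steps is at most $240J^3d_0$, and the pair escapes with probability at most $241d_0$.

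*Proof.* From $d=0$ or $d=1$, the value of $d$ cannot increase. From a close pair, apply (4) and Lemma 2. This shows that $d$ is a supermartingale. Summing the expected decreases of $f(d)$, and using $f(d_0)\le d_0$, bounds the number of noisy steps. The maximal inequality bounds the probability of reaching $d=1$ by $d_0$, and Markov's inequality bounds that of $J^3$ noisy steps by $240d_0$. □

**Lemma 4** Let $q$ be a state reached just after a separator, and let $y(i)$ be a separator for each $i$. Then
$$\mathbb E\,d\big(q\cdot a^Iy(I),\ q\cdot a^{I+1}y(I)\big)=O((\log J)/J).$$

*Proof.* Write $q=(\alpha,v)$. The string $v$ is empty or ends in a symbol other than $a$. If $\alpha$ is pure, then $q$ is a rung below the top, and (3) and (4) give the bound $\theta$.

Let $\alpha$ be impure, beginning with exactly $r$ symbols $a$. Let $V$ be the set of nonempty prefixes of $\alpha$ that are suffixes of $v$. None of them ends in $a$. Hence at most one $v_*\in V$ satisfies $\alpha=v_*a^{r_*}$ for some $r_*$. Every other $v'\in V$ is followed in $\alpha$ by some number $c(v')\ge0$ of symbols $a$ and then by a different symbol.

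The function $c$ takes $O(\log J)$ values, by a standard argument on borders (compare [Hancart 1993]). Choose one prefix for each value. Suppose that three chosen prefixes satisfy $|v_1|>|v_2|>|v_3|\ge|v_1|/2$. Then $v_1$ has periods $\rho=|v_1|-|v_2|$ and $\tau=|v_1|-|v_3|\le|v_3|$. For $1\le t\le\rho$,
$$v_1[\,|v_2|+t\,]=v_1[\,|v_2|+t-\tau\,]=v_1[\,|v_2|+t-\tau+\rho\,]=v_1[\,|v_3|+t\,].$$
So $v_2$ and $v_3$ are followed by the same $\rho$ symbols, the last of which is not $a$. This gives $c(v_2)=c(v_3)$, a contradiction. Each interval $[2^k,2^{k+1})$ therefore contains at most two of the chosen lengths.

Call $i$ *exceptional* if $i$ or $i+1$ equals $r$, $r_*$, or a value of $c$. Then $I$ is exceptional with probability $O(\theta\log J)$.

If $v_*$ exists and $I\ge r_*$, both runs complete $\alpha$ after $r_*$ symbols and enter the lowest rung of the next ladder. Conditionally, $I-r_*$ is distributed as $I$. This case contributes at most $\theta$ by (3) and (4), or nothing if that rung is the top.

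For every other nonexceptional $i$, neither run completes $\alpha$. Let $b$ be the first symbol of $y(i)$. The only nonempty prefix of $\alpha$ that can be a suffix of $va^ib$ or $va^{i+1}b$ is $a^rb$, and it is a suffix of both or of neither. So the two states coincide after $b$. □

The next lemma treats periodic ladders. A *period* of an infinite ladder is an integer $g>0$ for which there is no $g$-defect at or above the lowest rung.

**Lemma 5** Let $S$ be an infinite ladder with lowest rung $p$ and a period $g$ such that $(p,p+g)$ is close. Let $P$ be its least period. For a segment of fresh tokens, let $\psi_0$ be the composition of the maps $\varphi_i$ over its run lengths. Let $\psi_1$ be the same composition with the middle run length increased by one. With probability at least $1-2J^{-3}$, there is $\Delta\in\{0,P\}$ such that $\psi_1(t)=\psi_0(t)+\Delta$ for all rungs $t$.

*Proof.* The maps $\varphi_i$ are monotone and commute with translation by $P$. Consider rungs $t<t'<t+P$. They are close, since $H(t+P)-H(t)\le H(p+g)-H(p)$. As $t'-t$ is not a period, any $P$ consecutive integers at or above $p$ include a $(t'-t)$-defect. Since $P<J$, every step from such a pair is noisy.

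The difference of the two rungs stays in $[0,P]$ and is absorbed at 0 and at $P$. By Lemma 2, absorption takes at most $240J^3$ steps in expectation. Applying Markov's inequality to successive groups of $480J^3$ steps, we see that it takes more than $R$ steps with probability at most $J^{-4}$.

Take a union bound over the pairs $(p,t')$ with $p<t'<p+P$. With probability at least $1-J^{-3}$, a sequence of $R$ fresh tokens sends all rungs into one residue class modulo $P$.

Suppose this holds for the first $R$ and for the last $R$ tokens of the segment. By the former, $\psi_1(t)-\psi_0(t)$ does not depend on $t$. By the latter, it is a multiple of $P$. It lies in $[0,P]$ because $\varphi_i\le\varphi_{i+1}\le\varphi_i+P$. □

The second marked segment is not fresh. However, the automaton has too few states to remember much about a randomly chosen earlier segment.

**Lemma 6** Let $Z_1,\ldots,Z_K$ be independent and identically distributed. Let $\sigma$ be a random variable with at most $s$ values, which may depend on them. Let $D$ be uniform in $\{1,\ldots,K\}$ and let $Z$ be distributed as $Z_1$, both independent of $(\sigma,Z_1,\ldots,Z_K)$. For every function $F$ with values in $[0,1]$,
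$$\mathbb E\,F(\sigma,Z_D)\le2\,\mathbb E\,F(\sigma,Z)+(\log s)/K.$$

*Proof.* For each possible value $t$ of $\sigma$, put $\mu_t=\mathbb EF(t,Z)$ and $W_t=\sum_kF(t,Z_k)-2K\mu_t$. Since $\mathbb E\,2^{F(t,Z)}\le1+\mu_t\le2^{2\mu_t}$, we have $\mathbb E\,2^{W_t}\le1$. By (1), $\mathbb EW_\sigma\le\log s$. Divide by $K$. □

*Proof of Theorem 1.* Fix $\pi$ and a state $q$, and put $\delta=(\log J)/J$. We compare the computations from $q$ on $u$, $u_0$ and $u_1$, token by token.

Consider a window of $u$. Let $p$ be the state at its start, and let $p^*$ be the largest state visited while it is read. Call the window *periodic* if, for some $g$, the pair $(p,p+g)$ is close and $[p,p^*+J]$ contains no $g$-defect. Call it *late* if it is not periodic and fewer than $J^3$ nonperiodic windows follow it.

If $(p,p+g)$ is close and all its steps in the window are quiet, then the intervals examined by these steps cover $[p,p^*+J]$. Hence:

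(∗) If the state on $u$ is the lower member of a close pair at the start of a nonperiodic window, then this pair makes a noisy step in that window.

*Step 1. The probability that window $j$ is periodic and $q\cdot u_0\ne q\cdot u_1$ is at most $2J^{-2}$.*

Condition on $j,D,D'$ and the earlier windows, which determine $p$. For each of the fewer than $J$ values $g$ with $(p,p+g)$ close, let $S_g$ be the infinite ladder that repeats $S\cap[p,p+g)$ with period $g$. Here $S$ is the ladder of $p$. With probability at least $1-2J^{-2}$, the first marked segment satisfies the conclusion of Lemma 5 for all the $S_g$.

Suppose that it does, and that the window is periodic with the value $g$. Then $S$ and $S_g$ agree on $[p,p^*+J]$, and the top of $S$ lies above this interval. Run the three strings through the window using the maps $\varphi_i$ of $S_g$. The computations on $u_0$ and $u_1$ are never more than $g<J$ ahead of that on $u$. So all three stay in this interval and, by (2), coincide with the true computations.

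The computation on $u_0$ gains $\Delta$ in the first marked segment and keeps this lead, because $\Delta$ is zero or a period. The computation on $u_1$ gains the same $\Delta$ in the second marked segment, which has the same run lengths. From then on the two states are equal.

*Step 2. Window $j$ is late with probability $O(\delta)$.*

If the overwriting is omitted, $u$ is independent of $j$. At most $J^3$ windows are late, so the probability is then at most $J^3/N=1/J$.

To restore the overwriting, fix $j$ and $D'$. Let $Z_1,\ldots,Z_K$ be the run-length vectors of the first $K$ segments of window $j$. Let $\sigma$ consist of $p$, the largest state visited so far in the window, and the current state, all taken on $u$ just before the second marked segment. These data do not depend on $D$.

Given $\sigma$ and the run lengths $Z$ of that segment, the probability that window $j$ is late is a function $F(\sigma,Z)$, because all later tokens are fresh. There are at most $(J^{13}+2)^3$ values of $\sigma$. Applying Lemma 6 and averaging over $j$ and $D'$ gives the bound $2/J+O((\log J)/K)$.

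For $e=0,1$, let $d_e$ be the value of $d$ for the states on $u$ and $u_e$ just after the second marked segment.

*Step 3. $\mathbb E\,d_1=O(\delta)$.*

If that segment were fresh, this would follow from Lemmas 4 and 3. For fixed $j$ and $D'$, the value $d_1$ is a function of the state $\sigma$ on entering the segment and of its run lengths. Apply Lemma 6 as in Step 2.

*Step 4. $\mathbb E\,d_0=O(\delta)$.*

Lemma 6 does not apply here, since the state on $u_0$ depends on $D$. Instead we show that the second marked segment rarely contains a noisy step.

Fix $j$ and $D$. By Lemma 4, the pair of states on $u$ and $u_0$ has $\mathbb E\,d=O(\delta)$ just after the token with the insertion. The following tokens are fresh up to the second marked segment. We regard them as the beginning of an infinite sequence of fresh tokens, independent of $D'$. By Lemma 3, on this sequence $\mathbb E\,d$ remains $O(\delta)$ and the expected number of noisy steps is $O(J^3\delta)$.

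Call a close pair $(t,t+g)$ *exposed* if $[t,t+4RJ]$ contains a $g$-defect. Quiet steps cannot carry the lower member past this defect. A quiet step with run length at least $2J$ advances that member by more than $J$, since rungs recur with period $g<J$. So an exposed pair makes a noisy step no later than the $4R$-th run of length at least $2J$.

A run has such a length with probability $\beta^{2J}>1/8$, so the expected waiting time is below $32R$ tokens. Therefore an exposed pair makes a noisy step within 32 segments with probability at least $1/2$. It follows that the expected number of segment boundaries at which the pair is exposed is at most 64 times the expected number of noisy steps. Since $D'$ selects one of $K=J^3$ boundaries uniformly, the pair enters the second marked segment exposed with probability $O(\delta)$.

By Chebyshev's inequality, the run lengths of that segment sum to more than $3RJ$ with probability $O(1/R)$. If they do not, and the pair enters close and unexposed, then every step is quiet and $d$ is unchanged. If the pair enters with $d\in\{0,1\}$, it leaves with no larger value. Hence $\mathbb E\,d_0=O(\delta)$.

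*Step 5. Conclusion.*

All tokens after the second marked segment are fresh. By Lemma 3 and Steps 3 and 4, the probability that the pair of states on $u$ and $u_e$ escapes on these tokens, for some $e\in\{0,1\}$, is $O(\delta)$.

Suppose that neither pair escapes, and that window $j$ is neither periodic nor late. If $q\cdot u_e\ne q\cdot u$, then the corresponding pair is close at every later token boundary. By (∗) it makes at least $J^3$ noisy steps, so it escapes after all. Thus $q\cdot u_0=q\cdot u=q\cdot u_1$. Together with Steps 1 and 2, this proves the theorem. □

## 4 Counting Hydrophobic Domains

An *indexing* is a map $\iota$ from $\Sigma$ to another alphabet, applied to strings symbol by symbol. We assume only that there are distinct symbols $a,b,c$ with $\iota(a)=\iota(b)={\ast}\ne\iota(c)$. For the hydropathy indexing of [Arikawa *et al.* 1992], we may take alanine, leucine and aspartic acid. Put
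$$\pi_\ell=x_0\,{\ast}^\ell\,x_1\,{\ast}^\ell\,x_2\cdots{\ast}^\ell\,x_\ell ,$$
and let $L_\ell$ be the set of raw strings $w$ such that $\iota(w)$ matches $\pi_\ell$. On indexed strings, a tree with one test classifies $L_\ell$ exactly.

**Theorem 2** For all sufficiently large $\ell$, the language $L_\ell$ is $O((\log^2\ell)/\ell)$-hard at length $\ell^{12}$. In particular, under some distribution on raw strings of length at most $\ell^{12}$, accuracy 51% requires $2^{\Omega(\ell/\log^2\ell)}$ leaves.

*Proof.* Run Algorithm 1 with $J=\lfloor\ell/(30\log\ell)\rfloor$. Give a token of run length $i\le\ell-2$ the separator $b^{\ell-2-i}c$ in the first half of a window, and $b^{\ell-1-i}c$ in the second half. Give longer runs the separator $c$.

Condition on a short outcome. Then all run lengths in $u$ are at most $\ell-2$. Since $\ell^{12}\le J^{13}$, Theorem 1 shows that the pair is $(\ell^{12},O((\log^2\ell)/\ell))$-merging.

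The maximal stretches over $\{a,b\}$ in $u$ have length $\ell-2$ in first halves and $\ell-1$ in second halves. So $u_0$ has no stretch of length $\ell$, while $u_1$ has exactly one and none longer. Both strings end in $c$.

Apply Lemma 1 with $h=\ell$ and with $v,v'$ empty. We have $w(z)\in L_\ell$ if and only if $|z|\ge\ell$. The length of $w(z)$ is $O(\ell^2J^{10}\log J)$, which is at most $\ell^{12}$ for large $\ell$. □

For this distribution, the exponent is optimal up to the factor $\log^2\ell$. Every stretch of length $\ell$ in its support is one of the strings $a^tb^{\ell-t}$ with $0<t<\ell$. For each $t$ in turn, a tree can ask whether that string occurs once, twice, and so on, until the answer is negative. There are at most $\ell$ positive and $\ell-1$ negative answers, so $4^\ell$ leaves suffice.

Theorem 2 also bounds what a better search procedure could achieve. On indexed examples, DT1 returns a tree with at most one test as soon as $\pi_\ell$ is among its attributes. On raw examples, no choice of attributes, evaluation function or sample size produces an accurate tree of polynomial size, because there is none.

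## 5 Hard Classes for PAC Learning

This section turns to fixed languages. A *group language* is a language accepted by a finite automaton in which each symbol permutes the states. Equivalently, its syntactic monoid is a finite group. This group is abelian exactly when the language is *commutative*, that is, when membership depends only on the number of occurrences of each symbol.

**Theorem 3** Let $L\subseteq\Sigma^*$ be a group language.

1. If $L$ is commutative, then for every $n$ some tree of depth at most $|\Sigma|\lceil\log(n+1)\rceil$ agrees with $L$ on $\Sigma^{\le n}$.
2. Otherwise, $L$ is $n^{-1/13}$-hard at length $n$ for all sufficiently large $n$.

For example, the second part applies to the strings over $\{a,b\}$ that match $x_0ax_1bx_2$ in an even number of ways. A four-state permutation automaton accepts them.

**Theorem 4** Let $|\Sigma|\ge3$ and $c\in\Sigma$, and define
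$$\Phi(w)=\sum_{t:\,w[t]=c}(|w|+1-2t).$$
For all sufficiently large $n$, the language $\{w\mid\Phi(w)>0\}$ is $n^{-1/13}$-hard at length $n$, with a distribution supported on $\Sigma^n$.

On $\Sigma^n$, this language is computed by one perceptron with integer weights of absolute value below $n$.

In both proofs we take $J=h=\lfloor n^{2/25}\rfloor$. For large $n$ we have $n\le J^{13}$, while $J^{12}\log^2J=o(n)$ and $(\log J)/J=o(n^{-1/13})$. When the separators have length at most two, a concatenation of $2h-1$ strings from short outcomes has length $O(J^{12}\log^2J)$.

*Proof of Theorem 3.* For the first part, find the number of occurrences of each symbol by binary search.

For the second part, let $\eta:\Sigma^*\to G$ be the syntactic morphism. Since $G$ is not abelian, there are symbols $a,b$ whose images do not commute. Use the separator $y(i)=b$ when $\lfloor i/|G|\rfloor$ is even, and $y(i)=bb$ when it is odd.

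Write $u_0=U\,a\,Y\,U'$ and $u_1=U\,Y\,a\,U'$, where $Y$ is the part of $u$ between the two points of insertion. Then $\eta(u_0)=\eta(u_1)$ if and only if $\eta(Y)$ commutes with $\eta(a)$. We have $Y=a^Iy(I)Y'$, where $I$ is the middle run length of the first marked segment. The string $Y'$ is independent of $I$, because $Y$ ends just before the copy of this run.

Fix $Y'$, and pair each $i$ for which $\lfloor i/|G|\rfloor$ is even with $i+|G|$. If $\eta(Y)$ commuted with $\eta(a)$ for both values, then so would $\eta(bY')$ and $\eta(bbY')$, and hence $\eta(b)$. Therefore, for large $n$,
$$\Pr[\eta(u_0)\ne\eta(u_1)]\ge\frac{\beta^{|G|}}{1+\beta^{|G|}}\ge\frac13 .$$

Append to both strings a common suffix of length at most $|G|$ that makes $\eta(u_0)=1$. For some $\gamma\ne1$ in $G$, the event that the outcome is short and $\eta(u_1)=\gamma$ has probability at least $1/(4|G|)$. Conditioned on this event, the pair is $(n,O((\log J)/J))$-merging, with a constant depending on $L$.

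In the notation of Lemma 1, the image of $u_{1,z_1}\cdots u_{m,z_m}$ is $\gamma^{|z|}$. The elements $\gamma^{h-1}$ and $\gamma^h$ of the syntactic monoid are distinct. So there are fixed strings $v,v'$, each of length at most $|G|$, which as a context put exactly one of them in $L$. Lemma 1 completes the proof. □

*Proof of Theorem 4.* Let $a,b,c$ be distinct. Use the separator $c$ for the last token in the first half of each window, and $b$ for all other tokens. Condition on a short outcome. Exactly one $c$ lies between the two points of insertion. Replacing $u_0$ by $u_1$ moves this $c$ one place to the left, moves no other $c$, and preserves the length.

In Lemma 1, fix $z^*$ with $|z^*|=h-1$, and put $w^*=u_{1,z^*_1}\cdots u_{m,z^*_m}$. Let $v$ be empty, and let $v'$ be $a^{n-2|w^*|}$ followed by the reversal of $w^*$. Then $w(z^*)$ is a palindrome of length $n$, so $\Phi(w(z^*))=0$. It follows that $\Phi(w(z))=2(|z|-h+1)$ for every $z$, and Lemma 1 applies. □

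The learnability theorem of [Arikawa *et al.* 1992] uses trees both as targets and as hypotheses. Theorems 3 and 4 limit its extension to other targets. If a concept class contains even one noncommutative group language, or the language of Theorem 4, then no polynomial-time PAC algorithm for it can output decision trees over regular patterns. This holds however the depth and the number of variables are allowed to grow, and it requires no complexity assumption.

## 6 Conclusion

We have constructed a way of moving one symbol that every regular pattern misses with high probability, whatever its number of variables. It shows that indexing can save a number of nodes exponential in $\ell/\log^2\ell$ for domains of length $\ell$. It also shows that a group language has trees of polynomial size exactly when it is commutative.

The exponent $1/13$ is not optimal, and we do not know whether some regular language requires $2^{\Omega(n)}$ leaves. Our argument also leaves open the case of a fixed star-free language, and the size of raw trees for the single indexed motif $x_0{\ast}^\ell x_1$.
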